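# Symmetric Packings of Arborescences with Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Szigeti and Tanigawa showed how to compute a minimum weight reachability-based matroid-restricted packing of arborescences. We ask whether, when a finite group acts on the instance, the packing can be chosen so that the group permutes its arborescences. Suppose that the action on the arcs is free and that, in both matroids, every set invariant under a subgroup has rank divisible by the order of that subgroup. We prove that every feasible instance then has a symmetric optimal packing, which can be found in polynomial time. For the matroid on the root arcs this condition is exact, and dropping it for either matroid makes the problem NP-hard. For branchings with prescribed root sets we allow arbitrary actions, and obtain equivariant versions of the theorems of Edmonds and of Kamiyama, Katoh and Takizawa.

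## 1 Introduction

Let $D=(V+s,A)$ be a loopless digraph in which no arc enters $s$, and let $S$ be the set of *root arcs*, those with tail $s$. For $X\subseteq V$, we write $\partial(X)$ for the set of arcs entering $X$, and $S(X)$ for the set of root arcs from whose heads $X$ can be reached. A *packing* is a family $(T_e)_{e\in S}$ of arc-disjoint subgraphs, where $T_e$ is either empty or an $s$-arborescence whose only root arc is $e$. Given $c:A\to\mathbb R$, the weight of a packing is the total weight of its arcs.

Let $\mathcal M_1=(S,r_1)$ and $\mathcal M_2=(A,r_2)=\bigoplus_{v\in V}\mathcal M_v$ be matroids, where $\mathcal M_v$ has ground set $\partial(v)$. In a *symmetric instance*, a finite group $\Gamma$ acts on $D$ by automorphisms that fix $s$ and preserve $\mathcal M_1$, $\mathcal M_2$ and $c$. We call a packing

- *$\mathcal M_1$-reachability-based* if $\{e: v\in V(T_e)\}$ is a base of $S(v)$ in $\mathcal M_1$ for every $v\in V$;
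- *$\mathcal M_2$-restricted* if its arc set is independent in $\mathcal M_2$;
- *feasible* if it has both of these properties;
- *symmetric* if $\gamma T_e=T_{\gamma e}$ for all $\gamma\in\Gamma$ and $e\in S$.

Without symmetry, the existence question was answered by Cs. Király and Szigeti [13].

**Theorem 1.1** ([13]). *A feasible packing exists if and only if*
$$r_1(F)+r_2(\partial(X)\setminus F)\ge r_1(S(X))\qquad(\forall X\subseteq V,\ F\subseteq \partial(X)\cap S).\tag{1}$$

Szigeti and Tanigawa [18] solved the weighted problem by matroid intersection. We ask when a symmetric instance has a symmetric solution, and whether symmetry raises the optimal weight. Packing in the quotient digraph does not answer this, since one arborescence may visit several vertices of an orbit through different orbits of arcs.

Say that a matroid on which $\Gamma$ acts by automorphisms is *divisible* if the action on its ground set is free and, for every subgroup $\Lambda\le\Gamma$, the rank of every $\Lambda$-invariant set is a multiple of $|\Lambda|$. Examples are free matroids with a free action, direct sums of arbitrary matroids whose summands are permuted freely, and truncations of these to a rank divisible by $|\Gamma|$. In particular, $\mathcal M_2$ is automatically divisible when $\Gamma$ acts freely on $V$. Our first main result is the following.

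**Theorem 1.2.** *Consider a symmetric instance in which $\mathcal M_1$ and $\mathcal M_2$ are divisible. If a feasible packing exists, then some minimum weight feasible packing is symmetric, and one can be found in polynomial time. Moreover, if the arc set of a feasible packing is $\Gamma$-invariant, then it is also the arc set of a symmetric feasible packing.*

Thus, for divisible matroids, (1) already guarantees a symmetric packing. Among root matroids with a free action, no others give this guarantee.

**Theorem 1.3.**

*(a) Let $\Gamma$ act freely, by automorphisms, on a matroid $\mathcal M$ that is not divisible. There is a symmetric instance, with $\mathcal M_1=\mathcal M$, $\mathcal M_2$ free and a free action on the arcs, that has a feasible packing but no symmetric one.*

*(b) If divisibility is dropped for either one of $\mathcal M_1$ and $\mathcal M_2$, then deciding whether a symmetric feasible packing exists is NP-hard, even if $|\Gamma|=2$ and the action on the arcs is free.*

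For the classical problem of packing branchings, we can remove every assumption on the action. Let $\Gamma$ act on a digraph $D=(V,A)$ and on a finite index set $K$, and let $R_i\subseteq V$ $(i\in K)$ satisfy $\gamma R_i=R_{\gamma i}$. Let $U_i$ be the set of vertices reachable from $R_i$. A *symmetric family of branchings* consists of disjoint sets $F_i\subseteq A$ with $\gamma F_i=F_{\gamma i}$, where $(U_i,F_i)$ is a branching with root set $R_i$.

Write $\Gamma_x$ for the stabilizer of an object $x$. For $X\subseteq V$ and $\Lambda\le\Gamma$, put
$$\begin{aligned}
A(X,\Lambda)&:=\{a\in\partial(X):\Gamma_a=\Lambda\},\\
K(X,\Lambda)&:=\{i\in K: X\cap R_i=\emptyset\ne X\cap U_i,\ \ \Gamma_v\cap\Gamma_i=\Lambda\ \ \forall v\in X\cap U_i\}.
\end{aligned}$$

**Theorem 1.4.** *A symmetric family of branchings exists if and only if*
$$|A(X,\Lambda)/\Theta|\ \ge\ |K(X,\Lambda)/\Theta|\tag{2}$$
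*for all subgroups $\Lambda\trianglelefteq\Theta\le\Gamma$ and all $\Theta$-invariant $X\subseteq V$, where the two sides count $\Theta$-orbits.*

*Moreover, let $c$ and $\mathcal M_2=\bigoplus_v\mathcal M_v$ be invariant, with $\mathcal M_v$ free whenever $\Gamma_v$ is nontrivial. In polynomial time one can find a minimum weight $\mathcal M_2$-restricted symmetric family, or decide that there is none.*

For trivial $\Gamma$, (2) is the condition of Kamiyama, Katoh and Takizawa [11], and it is that of Edmonds [3] if also $U_i=V$ for all $i$. In general it contains new obstructions. Take the arcs $wu,wu',uu',u'u$, the involution exchanging $u$ and $u'$, and $R_1=R_2=\{w\}$. There are two disjoint arborescences exchanged by the involution. There are not two disjoint invariant ones, as (2) shows for $X=\{u,u'\}$.

The following special case of Theorem 1.2 strengthens Edmonds' theorem.

**Corollary 1.5.** *Let a group of order $k$ act on a digraph, freely on the arcs and fixing a vertex $w$. If every nonempty vertex set avoiding $w$ has in-degree at least $k$, then some spanning $w$-arborescence has $k$ pairwise arc-disjoint images. For invariant weights, these images can be chosen to have minimum weight among all packings of $k$ spanning $w$-arborescences.*

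To derive it, add $s$ and $k$ parallel arcs $sw$ permuted regularly, and let both matroids be free.

For an application, consider a finite connected Cayley digraph with a group of group automorphisms acting regularly on its $k$ generators. Cayley graphs with a complete rotation (see [20]) are of this kind. The action on the arcs is free, and a connected vertex-transitive simple digraph of out-degree $k$ is $k$-arc-connected [6]. Hence the arcs not entering the identity are partitioned into the images of one arborescence. Rotated trees were constructed explicitly for hypercubes [10] and star graphs [4].

We keep the two phases of [18], finding first an arc set and then its decomposition. The main difficulty here is the second phase. A symmetric decomposition amounts to choosing arborescences that use each arc orbit at most once, and such rainbow problems are NP-complete in general [1]. We use Lovász's method of minimal tight sets [14]. Reachability is handled one strong component at a time, as by Hörsch and Szigeti [8], and the function in Section 3 is a variant of the counts in [12, 18].

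Analogous symmetry questions have been studied for bipartite matchings [5] and, in rigidity theory, for undirected tree partitions [17] and matroids of gain graphs [19]. We know of no earlier general result for arborescences. Further developments without symmetry are described in [7].

Section 2 collects the matroid tools. Section 3 proves Theorems 1.2 and 1.3, and Section 4 proves Theorem 1.4. In algorithms, matroids are given by independence oracles, and $\Gamma$ by a list of its elements and their actions. "Component" means weak component, and "invariant" means $\Gamma$-invariant. For an arc set $J$, $d_J(X)$ is the number of arcs of $J$ with head in $X$, wherever their tails lie.

## 2 Constructing Matroids on Orbits

### 2.1 Set functions

A *polymatroid function* on $E$ is a monotone submodular function $f:2^E\to\mathbb Z$ with $f(\emptyset)=0$. We use the following standard results of Edmonds and Rota and of Edmonds (see [2, 16]).

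**Theorem 2.1.**

*(a) For a polymatroid function $f$, the sets $B$ with $|H|\le f(H)$ for all $H\subseteq B$ are the independent sets of a matroid $\mathcal M_f$. The rank of $Z$ is $\min_{H\subseteq Z}(f(H)+|Z\setminus H|)$.*

*(b) For two matroids on $E$ with rank functions $\rho_1,\rho_2$, the maximum size of a common independent set is $\min_Z(\rho_1(Z)+\rho_2(E\setminus Z))$. The convex hull of the common independent sets is described by nonnegativity and the rank inequalities. A minimum weight common independent set of given size can be found in polynomial time.*

If $f$ can be evaluated in polynomial time, submodular function minimization gives an independence oracle for $\mathcal M_f$.

Let $B$ be independent in $\mathcal M_f$ and $t\notin B$. A set $H\subseteq B$ *blocks* $t$ if $f(H+t)\le|H|$. In that case $f(H+t)=f(H)=|H|$.

**Lemma 2.2.** *If $H$ is a minimal set blocking $t$ and $a\in H$, then $f(J+t)\ge|J|+1$ for all $J\subseteq B-a$.*

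*Proof.* If $J\subseteq B-a$ blocks $t$, then
$$f((H\cap J)+t)\le f(H+t)+f(J+t)-f((H\cup J)+t)\le |H|+|J|-|H\cup J|=|H\cap J|.$$
So a proper subset of $H$ blocks $t$, a contradiction. □

### 2.2 Invariant functions

**Lemma 2.3.** *Let $\Gamma$ act on $E$ and preserve a submodular function $f$. For invariant $Z\subseteq E$, the minimum of $f(H)-|H|$ over $H\subseteq Z$ is attained by an invariant set.*

*Proof.* By submodularity, the union of all minimizers is a minimizer. This union is invariant. □

**Lemma 2.4.** *Let $\Gamma$ act freely on $E$, preserving a weighting $c$ and two matroids in which every invariant set has rank divisible by $|\Gamma|$. Suppose that there is a common independent set of size $n|\Gamma|$, where $n$ is an integer. Then some minimum weight common independent set of this size is invariant, and it can be found in polynomial time.*

*Proof.* Let $\rho_1,\rho_2$ be the rank functions. For a set $\mathcal O$ of orbits, put
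$$\bar\rho_j(\mathcal O):=\min\Big\{n,\ \rho_j\big(\textstyle\bigcup\mathcal O\big)/|\Gamma|\Big\}.$$
This is a polymatroid function bounded by $|\mathcal O|$, and hence a matroid rank function. The common independent sets of size $n$ for $\bar\rho_1,\bar\rho_2$ correspond to the invariant common independent sets of size $n|\Gamma|$. Give each orbit the total weight of its elements.

Let $B$ be any common independent set of size $n|\Gamma|$. The vector $x(O):=|B\cap O|/|\Gamma|$ satisfies the rank inequalities of $\bar\rho_1$ and $\bar\rho_2$, has coordinate sum $n$, and has weight $c(B)$. By Theorem 2.1(b), it is a convex combination of common independent sets, all necessarily of size $n$. One of them has weight at most $c(B)$. Weighted matroid intersection on the orbits therefore finds the required set. □

## 3 Symmetric Packing: Divisible Case

Throughout Sections 3.1 and 3.2, $\mathcal M_1$ and $\mathcal M_2$ are divisible. In particular, $\Gamma$ acts freely on $A$. Put $m(v):=r_1(S(v))$ and $m(V):=\sum_{v\in V}m(v)$, and let $\operatorname{cl}$ denote closure in $\mathcal M_1$.

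### 3.1 A submodular function on arcs and tokens

An arc is *inner* if its ends lie in the same strong component of $D$, and *outer* otherwise. A *token* is a pair $(v,e)$ with $v\in V$ and $e\in S(v)$, and its *head* is $v$. It will record that $T_e$ has reached $v$. Let $E$ be the set of all arcs and tokens. The action of $\Gamma$ on $E$ is free.

Each outer arc and each token has a *list* of root arcs. The list of a root arc $e$, and of a token $(v,e)$, is $\{e\}$. The list of any other outer arc $uv$ is $S(u)$.

For $Z\subseteq E$, let $\mathcal P(Z)$ be the partition of $V$ into the components formed by the inner arcs in $Z$. For $X\in\mathcal P(Z)$, let $L_Z(X)$ be the union of the lists of the outer arcs and tokens in $Z$ with head in $X$. Then $L_Z(X)\subseteq S(X)=S(v)$ for every $v\in X$. Define
$$\delta_Z(X):=r_1(S(X))-r_1(L_Z(X)),\qquad f(Z):=m(V)-\sum_{X\in\mathcal P(Z)}\delta_Z(X).$$

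**Lemma 3.1.** *The function $f$ is an invariant polymatroid function. Both $m(V)$ and $f(Z)$, for invariant $Z$, are multiples of $|\Gamma|$.*

*Proof.* Clearly $f$ is invariant and $f(\emptyset)=0$. Consider the increment $f(Z+z)-f(Z)$ for $z\notin Z$. If $z$ has list $L$ and its head is in the part $X$, the increment is
$$r_1(L_Z(X)\cup L)-r_1(L_Z(X)).$$
If $z$ is an inner arc within a part, it is zero. If $z$ is an inner arc joining different parts $X$ and $Y$, it is
$$r_1(S(X))-\big[r_1(L_Z(X))+r_1(L_Z(Y))-r_1(L_Z(X)\cup L_Z(Y))\big].$$
All these increments are nonnegative. When $Z$ grows, parts merge and their lists grow. By the submodularity of $r_1$, the first increment cannot increase, and the bracket cannot decrease while the two parts remain distinct. Hence $f$ is monotone and submodular.

If $Z$ is invariant, then $\Gamma$ permutes $\mathcal P(Z)$. For a part $X$ with setwise stabilizer $\Gamma_X$, the sets $S(X)$ and $L_Z(X)$ are $\Gamma_X$-invariant, so $|\Gamma_X|$ divides $\delta_Z(X)$. The orbit of $X$ consists of $|\Gamma|/|\Gamma_X|$ parts with the same value of $\delta_Z$. Thus $|\Gamma|$ divides $\sum_X\delta_Z(X)$. For $Z=\emptyset$, this sum is $m(V)$. □

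**Lemma 3.2.** *The arc set $B$ of an $\mathcal M_1$-reachability-based packing is independent in $\mathcal M_f$ and satisfies $d_B(v)=m(v)$ for all $v\in V$.*

*Proof.* The degree condition follows from the definition. Let $H\subseteq B$, $X\in\mathcal P(H)$ and $v\in X$. For each of the $m(v)$ arborescences $T_e$ containing $v$, let $a_e$ be the last arc on its path from $s$ to $v$ that is not an inner arc belonging to $H$. The arcs $a_e$ are distinct and have their heads in $X$.

If $a_e\in H$, then $a_e$ is outer and $e\in L_H(X)$. The root arcs in question are independent, so this happens at most $r_1(L_H(X))$ times. Therefore $d_{B\setminus H}(X)\ge\delta_H(X)$. Summing over $X$ and using $|B|=m(V)$ gives $|H|\le f(H)$. □

### 3.2 Algorithm

The next lemma provides the symmetric decomposition. We first find one arc that can safely be added to a partial packing. Divisibility then shows that its whole orbit can be added.

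**Lemma 3.3.** *Let $B\subseteq A$ be invariant and independent in $\mathcal M_f$, with $d_B(v)=m(v)$ for all $v\in V$. Then $B$ is the arc set of a symmetric $\mathcal M_1$-reachability-based packing, which can be found in polynomial time.*

*Proof.* We grow a symmetric packing $(T_e)$ inside $B$, starting from the empty one. Let $B'$ be the set of unused arcs of $B$, let $I_v:=\{e:v\in V(T_e)\}$, and let $I:=\{(v,e):v\in V,\ e\in I_v\}$. The sets $B'$ and $I$ are invariant, and $d_{B'}(v)=m(v)-|I_v|$. We maintain
$$f(H\cup I)\ge|H|+|I|\qquad(\forall H\subseteq B'),\tag{3}$$
which holds initially.

Since $f(I)=\sum_v r_1(I_v)$, the case $H=\emptyset$ says that each $I_v$ is independent. We are therefore done when $B'=\emptyset$, so assume $B'\ne\emptyset$.

The function $f'(Z):=f(Z\cup I)-|I|$ is a polymatroid function, and $B'$ is independent in $\mathcal M_{f'}$. Blocking will refer to $f'$. For $H\subseteq B'$,
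$$f'(H)-|H|=\sum_{X\in\mathcal P(H)}\big(d_{B'\setminus H}(X)-\delta_{H\cup I}(X)\big).\tag{4}$$
A singleton part that is the head of no arc of $H$ contributes zero. Applying (4) to the arcs of $H$ with head in a given part $X$, we obtain
$$d_{B'\setminus H}(X)\ge\delta_{H\cup I}(X)\quad(\forall X\in\mathcal P(H)),\qquad\text{with equality if } f'(H)=|H|.\tag{5}$$

A token $(v,e)$ is *new* if $e\notin\operatorname{cl}(I_v)$. An arc $a\in B'$ with head $v$ *delivers* $t=(v,e)$ if $a=e$, or if $a=uv$ with $u\in V$ and $e\in I_u$. In this case $e\in L_{I+a}(X)$ for the part $X$ containing $v$, and so
$$f'(\{a,t\})=f'(\{a\}).\tag{6}$$

**Claim 3.4.** *Some $a\in B'$ delivers a new token $t$ such that $f'(J+t)\ge|J|+1$ for all $J\subseteq B'-a$.*

*Proof.* In a topological order of the strong components of $D$, let $W$ be the first that contains the head of an arc of $B'$. Let $B_W$ consist of the arcs of $B'$ with head in $W$. If $u\in V\setminus W$ is the tail of such an arc, then $I_u$ is a base of $S(u)$.

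By (5), $\delta_{B_W\cup I}$ vanishes on the parts inside $W$. With (4), this shows that $B_W$ blocks every token with head in $W$. One of these tokens is new, since $|I_v|<m(v)$ for some $v\in W$. Choose $H\subseteq B_W$ minimal among the sets that block some new token, and let $(v,e)$ be a new token that it blocks.

Suppose that no arc of $H$ delivers a new token. If $a\in H$ is outer with head $w$, then $f'(\{a\})\ge1$, so the list of $a$ is not contained in $\operatorname{cl}(I_w)$. This list is either $\{a\}$ or is spanned by $I_u$, where $u$ is the tail of $a$. In both cases $a$ delivers a new token. Hence all arcs of $H$ are inner, and
$$I_u\subseteq\operatorname{cl}(I_w)\qquad(\forall uw\in H).\tag{7}$$

Let $X\in\mathcal P(H)$ contain $v$. As $H$ blocks $(v,e)$, the set $L_{H\cup I}(X)$ spans the independent set $I_v+e$. Thus $\delta_{H\cup I}(X)<m(v)-|I_v|$.

Let $Y\subseteq X$ be the set of vertices from which $v$ is reachable in $H$, and let $H'$ consist of the arcs of $H$ with head in $Y$. Then $Y\in\mathcal P(H')$, and (7) gives $\delta_{H'\cup I}(Y)=m(v)-|I_v|$. By (5),
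$$m(v)-|I_v|\le d_{B'\setminus H'}(Y)=d_{B'\setminus H}(Y)\le d_{B'\setminus H}(X)=\delta_{H\cup I}(X),$$
a contradiction.

So some $a\in H$ delivers a new token $t$. By (6) and submodularity, $H$ blocks $t$. By the choice of $H$, no proper subset does. Lemma 2.2 proves the claim. □

Take $a$ and $t=(v,e)$ from the claim, and add $\gamma a$ to $T_{\gamma e}$ for every $\gamma\in\Gamma$. Since $a$ delivers a new token, $T_e+a$ is an arborescence. Since the action on $A$ is free, the arcs $\gamma a$ are distinct, and so are the indices $\gamma e$. The result is therefore a symmetric packing.

It remains to verify (3) for the new packing. For invariant $J\subseteq B'\setminus\Gamma a$, the claim gives
$$f(J\cup I\cup\Gamma t)\ge f((J\cup I)+t)\ge|J|+|I|+1.$$
The left side is a multiple of $|\Gamma|$ by Lemma 3.1, and so are $|J|$ and $|I|$. Consequently,
$$f(J\cup I\cup\Gamma t)\ge|J|+|I|+|\Gamma|=|J|+|I\cup\Gamma t|.$$
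Lemma 2.3, applied to $J\mapsto f(J\cup I\cup\Gamma t)$, extends this inequality to all $J\subseteq B'\setminus\Gamma a$.

There are $|B|/|\Gamma|$ steps. In each, a pair as in Claim 3.4 can be found by testing all pairs with submodular function minimization. □

*Proof of Theorem 1.2.* Obtain $\mathcal M_2'$ from $\mathcal M_2$ by truncating each $\mathcal M_v$ to rank at most $m(v)$. The rank in $\mathcal M_2'$ of an invariant set $Z$ is
$$\sum_{v\in V}\min\{m(v),\,r_2(Z\cap\partial(v))\}.$$
The term of $v$ is a multiple of $|\Gamma_v|$ and is constant on the orbit of $v$. So this rank is a multiple of $|\Gamma|$. The same holds in $\mathcal M_f|A$, by Theorem 2.1(a) and Lemmas 2.3 and 3.1.

By Lemma 3.2, the arc set of every feasible packing is a common independent set of these two matroids of size $m(V)$. Since $|\Gamma|$ divides $m(V)$, Lemma 2.4 finds an invariant set $B$ of minimum weight among all common independent sets of this size. The truncation forces $d_B(v)=m(v)$ for all $v$. Lemma 3.3 then decomposes $B$ into a symmetric feasible packing, whose weight is at most that of any feasible packing.

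The last assertion of the theorem follows directly from Lemmas 3.2 and 3.3. □

### 3.3 Necessity of divisibility

*Proof of Theorem 1.3.* (a) Let $S$ be the ground set of $\mathcal M$. Choose $\Lambda\le\Gamma$ and a $\Lambda$-invariant $F\subseteq S$ whose rank is not a multiple of $|\Lambda|$. For each $e\in S$, create a vertex $x_e$ and regard $e$ as the root arc $sx_e$. For each coset $\gamma\Lambda$, create a vertex $y_{\gamma\Lambda}$ with an arc from $x_e$ for every $e\in\gamma F$.

The group acts freely on the arcs. A feasible packing is obtained by using all root arcs that are not loops of $\mathcal M$ and choosing a base of $\gamma F$ at each $y_{\gamma\Lambda}$. In a symmetric feasible packing, the base of $F$ received by $y_\Lambda$ would be $\Lambda$-invariant. Its size would then be a multiple of $|\Lambda|$, which is impossible.

(b) We use the matroids that show the hardness of matroid parity ([9, 15]; see also [16, Chapter 43]). Given a graph on a vertex set $N$ and an integer $2\le q<|N|$, define $\mathcal N$ on $N\times\{0,1\}$ as follows. Its bases are all sets of size $2q$ except the sets $Y\times\{0,1\}$ where $Y$ is not a clique. Any two excluded sets share at most $2q-2$ elements, so $\mathcal N$ is a sparse paving matroid. Exchanging $0$ and $1$ is an automorphism without fixed elements, and $\mathcal N$ has an invariant base exactly when the graph has a clique of size $q$.

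First take $V=\{v\}$ and $A=S=N\times\{0,1\}$. Let $\mathcal M_1$ be uniform of rank $2q$, and hence divisible, and let $\mathcal M_2=\mathcal N$. Symmetric feasible packings correspond to invariant bases of $\mathcal N$.

Next take $V=\{v_0,v_1\}$ and $\mathcal M_1=\mathcal N$, where the root arc $(x,j)$ enters $v_j$. Add $q$ arcs in each direction between $v_0$ and $v_1$, exchanged in pairs by the involution. Let a set be independent in $\mathcal M_{v_j}$ if it contains at most $q$ root arcs. The action on $V$ is free, so $\mathcal M_2$ is divisible. A feasible packing uses exactly $q$ root arcs at each vertex, and together they form a base of $\mathcal N$. This base is invariant if the packing is symmetric. Conversely, an invariant base extends symmetrically along the added arcs to a feasible packing. □

## 4 Symmetric Packing: Arbitrary Actions

For arbitrary actions an unrestricted packing need not yield a symmetric one, so we count orbits directly. We first solve a rainbow problem and then reduce Theorem 1.4 to it.

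### 4.1 Reducing a rainbow problem to matroid intersection

Let $G$ and $Q$ be digraphs, possibly with loops and parallel arcs, each with a vertex $s$ that no arc enters. Let $p:G\to Q$ be a homomorphism with $p^{-1}(s)=\{s\}$. The arcs of $Q$ are called *colours* and form a set $\mathcal C$. The colour of an arc $z$ of $G$ is $p(z)$, and a vertex $w$ of $G$ lies *above* $p(w)$. We call $p$ a *weak covering* if the following hold.

- **(W1)** For each colour $xy$ with $x\ne s$, every vertex above $x$ is the tail of an arc of that colour, and every vertex above $y$ is the head of one.
- **(W2)** For each strongly connected subgraph of $Q-s$, the components of its preimage are strongly connected.

Fix $R\subseteq V(G)$ with $s\in R$. An *$R$-branching* is an acyclic arc set with in-degree zero on $R$ and one elsewhere. It is *rainbow* if its arcs have distinct colours. For a vertex $x$ of $Q-s$, let $n(x):=|p^{-1}(x)\setminus R|$, and write $n(Y):=\sum_{x\in Y}n(x)$.

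For $H\subseteq\mathcal C$, let $G_H$ be the spanning subgraph of $G$ with arc set $p^{-1}(H)$. Let $g_R(H)$ be the graphic rank of this arc set after $R$ is identified to one vertex. Then $g_R$ is a polymatroid function on $\mathcal C$.

In this section, $\mathcal P(H)$ is the partition of $V(Q)-s$ into the components formed by the colours in $H$ that do not leave $s$. A component of $G_H$ that avoids $R$ lies above a single part $Y$. By (W1), it has a vertex above every vertex of $Y$. Let $\kappa_H(Y)$ be the number of these components above $Y$. Then
$$g_R(H)=\sum_{Y\in\mathcal P(H)}\big(n(Y)-\kappa_H(Y)\big),\qquad \kappa_H(Y)\le n(x)\quad(\forall x\in Y).\tag{8}$$

**Lemma 4.1.** *Let $p$ be a weak covering. A set $B\subseteq\mathcal C$ is the colour set of a rainbow $R$-branching if and only if $B$ is independent in $\mathcal M_{g_R}$ and $d_B(x)=n(x)$ for all $x\ne s$.*

*Proof.* The conditions are necessary, because an $R$-branching becomes a spanning tree when $R$ is identified. We prove sufficiency by induction on $|B|=|V(G)\setminus R|$. The case $B=\emptyset$ is trivial.

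For $H\subseteq B$, (8) gives
$$g_R(H)-|H|=\sum_{Y\in\mathcal P(H)}\big(d_{B\setminus H}(Y)-\kappa_H(Y)\big).$$
Applying this to the colours of $H$ with head in one part, we get
$$d_{B\setminus H}(Y)\ge\kappa_H(Y)\quad(\forall Y\in\mathcal P(H)),\qquad\text{with equality if } g_R(H)=|H|.\tag{9}$$

For each $w\notin R$, introduce an auxiliary edge $t_w=sw$, and extend $g_R$ to these edges by graphic rank. The set $B$ blocks every $t_w$. Choose $H\subseteq B$ minimal among the sets that block some auxiliary edge, say $t_w$. Then $g_R(H)=|H|$, and the component of $w$ in $G_H$ meets $R$.

We claim that an arc of $G_H$ leaves $R$. Suppose not. Every colour $\alpha\in H$ has $g_R(\{\alpha\})\ge1$, so no colour of $H$ leaves $s$. Let $Y\in\mathcal P(H)$ contain $p(w)$. In the digraph formed by $H$ on $Y$, choose a strong component $Y'$ that no arc of $H$ enters and from which $p(w)$ is reachable. Let $H'$ consist of the colours of $H$ with head in $Y'$, so that $Y'\in\mathcal P(H')$.

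Each component counted by $\kappa_H(Y)$ has a vertex above $Y'$, and so contains a component counted by $\kappa_{H'}(Y')$. We find one more. By (W1), a path in $H$ from $Y'$ to $p(w)$ lifts backwards to a path in $G_H$ from a vertex $w'$ above $Y'$ to $w$. By (W2), every vertex in the component of $w'$ in $G_{H'}$ reaches $w$ in $G_H$. Since no arc of $G_H$ leaves $R$, this component avoids $R$. It lies in the component of $w$ in $G_H$, which is not counted by $\kappa_H(Y)$. Hence
$$\kappa_{H'}(Y')>\kappa_H(Y)=d_{B\setminus H}(Y)\ge d_{B\setminus H'}(Y'),$$
contrary to (9). This proves the claim.

Let $z$ be an arc of colour $\alpha\in H$ that leaves $R$, and let $u$ be its head. After $R$ is identified, $z$ is parallel to $t_u$. So $H$ is a minimal set blocking $t_u$, and Lemma 2.2 gives
$$g_{R+u}(J)=g_R(J+t_u)-1\ge|J|\qquad(\forall J\subseteq B-\alpha).$$
The degree condition also holds for $R+u$ and $B-\alpha$. By induction there is a rainbow $(R+u)$-branching with colour set $B-\alpha$. Adding $z$ completes the proof. □

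**Lemma 4.2.** *If $p$ is a weak covering and $G$ has no rainbow $R$-branching, then $d_{\mathcal C\setminus H}(Y)<\kappa_H(Y)$ for some $H\subseteq\mathcal C$ and $Y\in\mathcal P(H)$.*

*Proof.* Consider the partition matroid on $\mathcal C$ with rank function $\rho(Z)=\sum_x\min\{n(x),d_Z(x)\}$. By Lemma 4.1, it has no common independent set of size $|V(G)\setminus R|$ with $\mathcal M_{g_R}$. Theorem 2.1 gives $H\subseteq Z\subseteq\mathcal C$ with
$$g_R(H)+|Z\setminus H|+\rho(\mathcal C\setminus Z)<|V(G)\setminus R|.$$
Since $\rho(\mathcal C\setminus H)\le|Z\setminus H|+\rho(\mathcal C\setminus Z)$, (8) implies that some $Y\in\mathcal P(H)$ satisfies
$$\sum_{x\in Y}\min\{n(x),d_{\mathcal C\setminus H}(x)\}<\kappa_H(Y).$$
As $n(x)\ge\kappa_H(Y)$ for $x\in Y$, each minimum equals its second argument. □

### 4.2 The quotient construction

We return to the setting of Theorem 1.4. Inner and outer arcs of $D$ are defined as in Section 3. Every symmetric family of branchings satisfies
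$$\Gamma_a=\Gamma_v\cap\Gamma_i\qquad(\forall a=uv\in F_i).\tag{10}$$
Indeed, an element fixing $a$ fixes $v$, and it fixes $i$ because the branchings are disjoint. Conversely, an element fixing $v$ and $i$ fixes the unique arc of $F_i$ entering $v$. We therefore sort the arcs by their stabilizers.

Let $\mathcal L$ be the family of all subgroups of the form $\Gamma_a$ or $\Gamma_v\cap\Gamma_i$. The group $\Gamma$ acts on $\mathcal L$ by conjugation. Define two digraphs.

- The vertices of $\tilde Q$ are $s$ and the pairs $(v,\Lambda)$ with $\Lambda\in\mathcal L$ and $\Lambda\le\Gamma_v$. Its arc set is $A$. An arc $a=uv$ has head $(v,\Gamma_a)$. Its tail is $(u,\Gamma_a)$ if $a$ is inner, and $s$ otherwise.
- The vertices of $\tilde G$ are $s$ and the triples $(v,\Lambda,i)$ with $\Lambda\in\mathcal L$, $\Lambda\le\Gamma_v\cap\Gamma_i$ and $v\in U_i$. Its arcs are the pairs $(a,i)$ with $a=uv$, $\Gamma_a\le\Gamma_i$ and $u\in U_i$. Such an arc has head $(v,\Gamma_a,i)$. Its tail is $(u,\Gamma_a,i)$ if $a$ is inner, and $s$ otherwise.

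Let $Q:=\tilde Q/\Gamma$ and $G:=\tilde G/\Gamma$ be the digraphs of orbits, and let $p$ be induced by forgetting $i$. The colours are thus the arc orbits of $D$.

A triple $(v,\Lambda,i)$ is *active* if $v\notin R_i$ and $\Lambda=\Gamma_v\cap\Gamma_i$. Active triples correspond bijectively to the pairs $(v,i)$ with $v\in U_i\setminus R_i$. Let $R$ consist of $s$ and the orbits of the inactive triples.

**Lemma 4.3.** *The map $p$ is a weak covering. An invariant set $B\subseteq A$ is the arc set of a symmetric family of branchings if and only if $B/\Gamma$ is the colour set of a rainbow $R$-branching of $G$.*

*Proof.* Let $a=uv$ be inner. A vertex above the head of its colour has a representative $(v,\Gamma_a,i)$. As $u$ and $v$ lie in the same sets $U_i$, the arc $(a,i)$ exists and enters this triple. The argument for tails is the same, so (W1) holds.

For (W2), let the colour of $(a,i)$ belong to a strongly connected subgraph $Q'$ of $Q-s$. A closed walk of $Q'$ beginning with this colour lifts to a walk of $\tilde Q$ that begins with $a$ and runs from some vertex $x$ to a translate $\gamma x$. Its images under the powers of $\gamma$ concatenate to a closed walk. Along this walk, the subgroup and the strong component of $D$ are constant. Appending $i$ therefore gives a closed walk of $\tilde G$ through $(a,i)$. So every arc in the preimage of $Q'$ lies on a closed walk in that preimage, which proves (W2).

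Given a symmetric family, put $\Phi:=\{(a,i):a\in F_i\}$. By (10), $\Phi$ is an invariant arc set of $\tilde G$, and taking heads maps it bijectively onto the active triples. The map $(a,i)\mapsto a$ is injective on $\Phi$. Both maps are equivariant, so $\Phi/\Gamma$ is rainbow and has the in-degrees of an $R$-branching. A directed cycle in it would avoid $R$. This is impossible, since the depth of $v$ in $F_i$ is constant on orbits and increases along arcs of $\Phi$ between active triples.

Conversely, let $\Phi$ be the union of the orbits forming a rainbow $R$-branching, and put $F_i:=\{a:(a,i)\in\Phi\}$. Then $\gamma F_i=F_{\gamma i}$, and the arcs of $F_i$ have their ends in $U_i$. The head of any $(a,i)\in\Phi$ is active. Hence $a$, $(a,i)$ and this head all have stabilizer $\Gamma_a$. The orbit of $(a,i)$ thus maps bijectively both onto the orbit of $a$ and onto the orbit of its head. It follows that the sets $F_i$ are disjoint, and that $F_i$ has in-degree one on $U_i\setminus R_i$ and zero on $R_i$.

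Suppose that $F_i$ contains a directed cycle. Its arcs are inner. If $a'$ and $a$ are consecutive at $u$, then $\Gamma_a\le\Gamma_u\cap\Gamma_i=\Gamma_{a'}$. So all arcs of the cycle have the same stabilizer, and the cycle lifts to $\Phi$. Its image is a closed walk in the $R$-branching, a contradiction. □

### 4.3 The cut condition and algorithmic aspects

*Proof of Theorem 1.4.* Suppose that a symmetric family exists, and take $X,\Lambda,\Theta$ as in (2). For each $i\in K(X,\Lambda)$, some arc of $F_i$ enters $X$, and by (10) it belongs to $A(X,\Lambda)$. Arcs in the same $\Theta$-orbit belong to branchings whose indices are in the same $\Theta$-orbit. This proves (2).

Now suppose that no symmetric family exists. By Lemmas 4.2 and 4.3, there are $H$ and $Y\in\mathcal P(H)$ with $d_{\mathcal C\setminus H}(Y)<\kappa_H(Y)$. Let $\tilde H\subseteq A$ be the union of the orbits in $H$. Among the components formed by $\tilde H$ in $\tilde Q-s$, choose one that projects onto $Y$. Its vertex set has the form $X_0\times\{\Lambda\}$, where $X_0$ lies in a strong component of $D$. Let $\Theta$ be the stabilizer of this set. Then $X_0$ is $\Theta$-invariant and $\Lambda\trianglelefteq\Theta$.

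Let $A_0$ be the set of arcs of $D$ with stabilizer $\Lambda$ and head in $X_0$. An element of $\Gamma$ that maps one arc of $A_0$ to another maps the chosen component to itself, and so lies in $\Theta$. Therefore
$$|(A_0\setminus\tilde H)/\Theta|\le d_{\mathcal C\setminus H}(Y).\tag{11}$$

Let $X_1$ be the set of vertices from which the tail of some outer arc in $A_0\cap\tilde H$ is reachable in $D$. Let $K_0$ be the set of indices $i$ such that $X_1\cap U_i=\emptyset$ and $(v,\Lambda,i)$ is an active triple for every $v\in X_0$. Both sets are $\Theta$-invariant.

A component counted by $\kappa_H(Y)$ contains the orbit of some triple $(v,\Lambda,i)$ with $v\in X_0$. Since walks lift to $\tilde G$, its vertex set is the image of $X_0\times\{\Lambda\}\times\{i\}$. It avoids $R$, so all these triples are active and no outer arc in $A_0\cap\tilde H$ has its tail in $U_i$. Thus $i\in K_0$. Indices in the same $\Theta$-orbit give the same image, and hence
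$$\kappa_H(Y)\le|K_0/\Theta|.\tag{12}$$

Put $X:=X_0\cup X_1$. For $i\in K_0$ we have $X\cap U_i=X_0$, so $K_0\subseteq K(X,\Lambda)$. No arc enters $X_1$, and every arc of $A_0\cap\tilde H$ has its tail in $X$. So $A(X,\Lambda)\subseteq A_0\setminus\tilde H$. By (11) and (12),
$$|A(X,\Lambda)/\Theta|\le d_{\mathcal C\setminus H}(Y)<\kappa_H(Y)\le|K(X,\Lambda)/\Theta|,$$
and (2) fails.

It remains to give the algorithm. As $|\mathcal L|\le|A|+|V||K|$, the digraphs $G$ and $Q$ can be built in polynomial time. For each vertex $x$ of $Q-s$, choose a representative $(v,\Lambda)$ and define a matroid $\mathcal N_x$ on the colours with head $x$.

- If $\Gamma_v$ is trivial, these colours correspond bijectively to $\partial(v)$. Let $\mathcal N_x$ be the copy of $\mathcal M_v$, truncated to rank at most $n(x)$.
- Otherwise, let the independent sets of $\mathcal N_x$ be all sets of size at most $n(x)$.

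In the second case $\mathcal M_v$ is free by assumption. Hence, by Lemmas 4.1 and 4.3, the arc sets of $\mathcal M_2$-restricted symmetric families correspond to the common independent sets of $\mathcal M_{g_R}$ and $\bigoplus_x\mathcal N_x$ of size $|V(G)\setminus R|$. Give each colour the total weight of its orbit. Weighted matroid intersection finds a cheapest such set $B$, or shows that there is none.

To decompose $B$, search for an arc $z$ leaving $R$, with colour $\alpha\in B$ and head $u$, such that $B-\alpha$ is independent in $\mathcal M_{g_{R+u}}$. The proof of Lemma 4.1 shows that one exists. Repeat with $R+u$ and $B-\alpha$. This yields a rainbow $R$-branching in polynomial time, and Lemma 4.3 turns it into the required family. □
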